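\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremp}{Theorem}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\relint}{relint}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}

\title{Sharp stochastic Tverberg theorems for arbitrary data,\\
and a coupon collector's centerpoint theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every distribution on $\R^d$ has a point that lies in the convex hull of a Poisson sample of mean size $\lambda$ with probability at least $(1-e^{-\lambda/(d+1)})^{d+1}$, simultaneously for all $\lambda$. This is the probability of collecting $d+1$ coupons, and it is optimal for every $d$ and $\lambda$. Its two limiting cases are the centerpoint theorem and the sharp first selection lemma. We deduce stochastic Tverberg theorems that assume nothing about the data. In particular, a random $m$-coloring of any $N\ge (d+1)m\ln((d+1)m/\epsilon)$ points is a Tverberg partition with probability at least $1-\epsilon$. The leading constant is optimal when $d=m^{o(1)}$.
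\end{abstract}

\section{Introduction}

This paper determines how much random data is needed, in the worst case, to surround a point chosen in advance. We first explain where the question comes from and what its answer implies.

Two classes of data can be strictly separated by a hyperplane exactly when their convex hulls are disjoint, and logistic regression then has no maximum likelihood estimate \cite{AA}. Cover \cite{Cover} found the probability of this event under random labels. His formula is the same for all point sets in general position. De Loera and Hogan \cite{DH} studied the extension to $m$ classes: when do the convex hulls of all the classes share a point? Such a labeling is a \emph{Tverberg partition}, and a shared point is a \emph{Tverberg point}. In fixed dimension they found a threshold of $\log_2m$ points per class, provided that the distribution is \emph{balanced}, meaning that all hyperplanes through some point bisect it. That point serves as the Tverberg point, and Wendel's formula gives the probability that a class surrounds it.

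Most distributions are not balanced. \emph{What replaces the center of balance, and what replaces Wendel's formula, for arbitrary data?}

The obvious candidate is a \emph{centerpoint}: a point such that every closed half-space containing it has mass at least $1/(d+1)$. One always exists \cite{Rado}, but it can be slow to surround. For $d\ge2$, give mass $2/(d+1)$ to a standard Gaussian in a hyperplane through the origin, and put the remaining mass strictly on one side. The origin is a centerpoint, yet capturing it takes at least $d$ Gaussian points, hence at least $d(d+1)/2$ draws on average. We show that a much better center always exists, and we find the exact guarantee.

\section*{Consequences of the geometric theorems}

A \emph{Poisson sample of mean $\lambda$} from a distribution $D$ consists of a Poisson$(\lambda)$ number of independent points with law $D$. Distributions are arbitrary Borel probability measures. Throughout, $d\ge1$ and $m\ge2$.

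\begin{theorem}[Coupon collector's centerpoint theorem]\label{coupon}
For every distribution $D$ on $\R^d$ there is a point $p$ with the following properties.
\begin{enumerate}
\item For every $\lambda>0$, a Poisson sample $X$ of mean $\lambda$ from $D$ satisfies
\[
\pr(p\in\conv X)\ \ge\ \theta_d(\lambda):=\bigl(1-e^{-\lambda/(d+1)}\bigr)^{d+1}.
\]
\item If independent points are drawn from $D$ until their convex hull contains $p$, then the expected number of draws is at most
\[
(d+1)\Bigl(1+\frac12+\dots+\frac1{d+1}\Bigr).
\]
\end{enumerate}
Both bounds are best possible for every $d$. The first is best possible for each $\lambda$, even if $p$ may depend on $\lambda$.
\end{theorem}

Two basic theorems of discrete geometry are limits of part 1. If a closed half-space of mass $\alpha$ contains $p$, then $e^{-\alpha\lambda}\le(d+1)e^{-\lambda/(d+1)}$. Letting $\lambda\to\infty$ shows that $p$ is a centerpoint. If $D$ has a density, letting $\lambda\to0$ shows that $d+1$ random points surround $p$ with probability at least $(d+1)!/(d+1)^{d+1}$. This is the sharp constant in the first selection lemma, recently obtained by Norin. Random Tverberg partitions depend on the range between these limits.

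\begin{theorem}[Tverberg threshold for arbitrary data]\label{threshold}
Let $0<\epsilon<1$. Give each of $N$ points in $\R^d$ one of $m$ colors, uniformly and independently.
\begin{enumerate}
\item If $N\ge(d+1)m\bigl(\ln m+\ln\frac{d+1}{\epsilon}\bigr)$, then for every choice of the points the coloring is a Tverberg partition with probability at least $1-\epsilon$.
\item If $N\le(d+1)m\bigl(\ln m-\ln\ln\frac{d+1}{\epsilon}-2\bigr)$, then for some points in general position this probability is at most $\epsilon$.
\end{enumerate}
\end{theorem}

So the worst-case threshold is $(1+o(1))(d+1)m\ln m$ as $m\to\infty$ with $d=m^{o(1)}$. For fixed $d$ and $\epsilon$ it is $(d+1)m\ln m+O(m)$. Table~\ref{compare} lists the earlier bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\textbf{Source}&\textbf{Data}&\textbf{Sufficient number of points}\\\hline
De Loera, Hogan \cite{DH}&balanced, $d$ fixed&$\gg m\log m\log\log m$\\
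Sober\'on \cite{Sob}&arbitrary&$O(dm^3\log(dm))$\\
Dutta, Pisula \cite{DP}&arbitrary&$O(dm^2\log m)$\\
Implicit in Dutta, Dutta \cite{DD}&arbitrary&$O(dm\log(dm))$\\
Theorem~\ref{threshold}&arbitrary&$(d+1)m\ln(2(d+1)m)$
\end{tabular}
\caption{When a random $m$-coloring is Tverberg with probability at least $1/2$.}
\label{compare}
\end{table}

Random coloring was proposed in \cite{Sob,DH} as a linear-time way to find Tverberg partitions. By Theorem~\ref{threshold}, it splits any $N$ points, in any dimension, into $\lfloor N/((d+1)\ln N)\rfloor$ parts with intersecting hulls, and it fails with probability at most $1/\ln N$. It never reads a coordinate.

Section~\ref{results} reviews earlier work and states the inequality behind these results. All proofs are in Section~\ref{proofs}.

\section{The geometric method: random subsets and Tverberg-type theorems}\label{results}

Tverberg \cite{Tv} proved that any $(d+1)(m-1)+1$ points in $\R^d$ have a Tverberg partition into $m$ parts. Theorem~\ref{threshold} therefore says that, for $d=m^{o(1)}$, choosing the partition at random costs a factor of $(1+o(1))\ln m$. A Tverberg partition has \emph{tolerance $t$} if it remains one after any $t$ points are deleted.

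\subsection*{Earlier stochastic theorems}

Following \cite{DH}, the \emph{equi-partition model} $\mathcal E_{m,n,D}$ consists of $m$ color classes, each of $n$ independent points from $D$. In the \emph{Poisson allocation model} $\mathcal P_{m,\lambda,D}$, a Poisson sample of mean $m\lambda$ is colored uniformly at random. Its classes are independent Poisson samples of mean $\lambda$.

\begin{theoremp}[De Loera, Hogan \cite{DH}]
If $D$ is continuous and balanced, then
\[
\pr(\mathcal E_{m,n,D}\text{ is Tverberg})\ge
\Bigl(1-2^{1-n}\sum_{k=0}^{d-1}\binom{n-1}{k}\Bigr)^m.
\]
\end{theoremp}

The base of this power is the formula of Wendel \cite{Wendel}, in the form given by Wagner and Welzl \cite{WW}. Without balance, Hayakawa, Lyons and Oberhauser \cite{HLO} showed that $O(d/\alpha)$ samples capture a point of half-space depth $\alpha$ with probability $1/2$. For a centerpoint this gives $O(d^2)$. Using the Forster transform, Dutta and Dutta \cite[Section 6]{DD} recently constructed, in polynomial time, a point for which $O(d\log d)$ samples suffice. Their matrix concentration estimates give the order of magnitude in Theorem~\ref{coupon}(2) and Theorem~\ref{threshold}(1), with large constants.

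Samples of exactly $d+1$ points are the subject of the first selection lemma of Boros and F\"uredi \cite{BF} and B\'ar\'any \cite{Bar}. Gromov \cite{Gro} obtained the probability $1/(d+1)!$, also for continuous maps. Bukh, Matou\v sek and Nivasch \cite{BMN} showed that one cannot exceed $(d+1)!/(d+1)^{d+1}$, and Norin has proved that this value is correct. We know Norin's result through the account of Lopez and Sober\'on \cite{LS}, who give an exponential bound by another route. We have not compared Norin's proof with ours.

\subsection*{The new stochastic theorems}

Let $\Delta$ be the simplex with vertex set $[N]$, and let $\Delta_S$ be the face spanned by $S\subseteq[N]$, with $\Delta_\emptyset=\emptyset$. Points $x_1,\dots,x_N$ define an affine map $f$ on $\Delta$ with $f(\Delta_S)=\conv\{x_i:i\in S\}$. Our main inequality holds for all continuous maps.

\begin{theorem}[Random subset inequality]\label{main}
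Let $f:\Delta\to\R^d$ be continuous, and let $\pi_1,\dots,\pi_N\in(0,1]$ have sum $d+1$. There is a point $p\in\R^d$ such that, for every $q\in[0,1]^N$, the random set $S$ containing each $i$ independently with probability $q_i$ satisfies
\begin{equation}\label{eq:main}
\pr\bigl(p\in f(\Delta_S)\bigr)\ \ge\ \prod_{i=1}^N\Bigl(1-(1-q_i)^{1/\pi_i}\Bigr)^{\pi_i}.
\end{equation}
\end{theorem}

The first application is the counterpart, for arbitrary distributions, of the theorem of De Loera and Hogan.

\begin{theorem}[Stochastic Tverberg theorem for Poisson allocation]\label{poisson}
For all $m$, $d$ and $\lambda$,
\[
\inf_D\ \sup_{p\in\R^d}\ \pr(p\text{ is a Tverberg point of }\mathcal P_{m,\lambda,D})=\theta_d(\lambda)^m.
\]
In particular, $\pr(\mathcal P_{m,\lambda,D}\text{ is Tverberg})\ge\theta_d(\lambda)^m$ for every $D$. The base is optimal: if $\theta>\theta_d(\lambda)$, then for some $D$ this last probability is below $\theta^m$ for all large $m$.
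\end{theorem}

At $\lambda=(d+1)(\ln((d+1)m)+c)$ the value $\theta_d(\lambda)^m$ tends to $\exp(-e^{-c})$ as $dm\to\infty$. For a Tverberg point fixed before the data are drawn, this describes the worst-case transition at all relative sizes of $d$ and $m$.

\begin{theorem}[Tverberg threshold for equi-partitions]\label{equi}
Put $a=(d/(d+1))^n$. For every $D$,
\[
\pr(\mathcal E_{m,n,D}\text{ is Tverberg})\ge1-e(d+1)\sqrt n\,ma,
\]
and for some $D$ this probability is at most $(d+1)(1-a)^m$. Hence, as $m\to\infty$ with $d=m^{o(1)}$, the worst-case threshold is $n=(1+o(1))\ln m/\ln(1+1/d)$.
\end{theorem}

For $d=1$ this is the threshold $\log_2m$ of \cite{DH}. Because one point $p$ serves all $q$ in Theorem~\ref{main}, we can also allow tolerance and labels that depend on the covariates.

\begin{theorem}[Stochastic Tverberg with tolerance and arbitrary labels]\label{tolerance}
Let $x_1,\dots,x_N\in\R^d$ receive independent labels $y_i\in[m]$. Put
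\[
\omega_i=\min_{j\in[m]}\pr(y_i=j),\qquad \lambda=\frac1{d+1}\sum_i\omega_i .
\]
There is a nonrandom point $p$ such that the following holds for each integer $0\le t<\lambda$. With probability at least
\[
1-(d+1)m\,e^{-\lambda}(e\lambda/t)^t,
\]
the point $p$ lies in the convex hull of every class after any $t$ points are deleted. For $t=0$ the last factor is $1$.
\end{theorem}

\noindent\textbf{Remark.} We do not determine the leading constant in Theorem~\ref{threshold} when $d$ is a power of $m$ or larger. For fixed $m$ and large $d$, the bound of \cite{DP} is better than ours, since there the Tverberg point may depend on the colors. We also leave open whether the exact coupon collector probability is a lower bound for samples of every fixed size. Finally, our proof gives no efficient algorithm for finding $p$.

\section{Proofs of the stochastic theorems}\label{proofs}

The weights $\pi$ should be viewed as a fractional simplex. If $\pi$ were the indicator vector of a face whose image contains $p$, then \eqref{eq:main} would be trivial. We measure the failure of \eqref{eq:main} by a function of $\pi$, and show that it curves downward in at least $d+1$ directions. If every $p$ fails, this lets us move $\pi$, continuously in $p$, until some weights equal one. The faces obtained in this way contradict Brouwer's theorem.

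The construction over a fine triangulation follows the scheme of Gromov \cite{Gro} and Karasev \cite{Kar}. The infimum in \eqref{eq:Phi} is in the spirit of Gurvits's capacity \cite{Gur}. Deducing connectivity from a bound on Morse indices is classical, as in the Andreotti--Frankel argument \cite[\S7]{Mil}.

\subsection*{A deformation lemma}

Let $\sigma$ be a polytope and $k\ge1$. Call a continuous function $\Phi$ on $\sigma$ a \emph{$k$-saddle} if the following holds. For every compact $C\subset\relint\sigma$ and $\gamma>0$, there is a smooth $\phi$ on $\relint\sigma$ such that, at every point of $C$, we have $|\phi-\Phi|<\gamma$ and the Hessian of $\phi$ has at least $k$ negative eigenvalues.

\begin{lemma}\label{deform}
Let $H$ be a polytope and $Y$ a union of faces of $H$. Let $\Phi:H\to\R$ be continuous, and a $k$-saddle on every face not contained in $Y$. Put $U=\{\Phi<0\}$. If $B^j$ is a ball of dimension $0\le j<k$, then every map $h:(B^j,\partial B^j)\to(U,U\cap Y)$ is homotopic in $U$, relative to $\partial B^j$, to a map into $U\cap Y$.
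\end{lemma}

\begin{proof}
We treat the faces not contained in $Y$ in order of decreasing dimension, and push $h$ from the relative interior of each to its boundary. When we reach $\sigma$, the image of $h$ misses the relative interiors of all faces properly containing $\sigma$. So $O=h^{-1}(\relint\sigma)$ is open in $B^j$, and it is disjoint from $\partial B^j$. Choose $\gamma>0$ with $\Phi\circ h<-4\gamma$. Identify the affine hull of $\sigma$ with $\R^s$, with $0$ interior to $\sigma$.

Write $\sigma=\{x:\langle n_e,x\rangle\le1\text{ for all }e\}$ and $b(x)=\sum_e\ln(1-\langle n_e,x\rangle)$. For $T>0$, the set $C=\{b\ge-T\}$ is a compact convex body in the interior of $\sigma$, and $\nabla b\ne0$ on $\partial C$. Take $T$ so large that $\Phi$ varies by less than $\gamma$ on each radial segment from $\partial C$ to $\partial\sigma$. Let $\phi$ be given by the definition of a $k$-saddle.

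Add to $\phi$ the function $-\kappa\exp(-(b+T)/\kappa^2)$. It is concave, its absolute value on $C$ is at most $\kappa$, and its gradient on $\partial C$ is $\kappa^{-1}\nabla b$. For small $\kappa>0$ the two properties of $\phi$ persist, and $-\nabla\phi$ now points strictly out of $C$ along $\partial C$. After adding a small generic linear function, we may also assume that the critical points of $\phi$ in $C$ are nondegenerate. They are then finite in number, and each has index at least $k$.

A trajectory of $-\nabla\phi$ starting in $C$ either reaches $\partial C$ or converges to a critical point. Let $\Sigma$ be the set of starting points of the second kind. Trajectories cross $\partial C$ transversally. Hence $\Sigma$ is a compact subset of the interior of $C$, and the exit time is continuous on $C\setminus\Sigma$. By the stable manifold theorem, $\Sigma$ lies in finitely many immersed submanifolds of codimension at least $k$.

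Move each point of $C\setminus\Sigma$ along its trajectory to $\partial C$, and then move all points radially to $\partial\sigma$. This deforms $\sigma\setminus\Sigma$ onto $\partial\sigma$ and fixes $\partial\sigma$. Since $\phi$ decreases along trajectories, $\Phi$ never rises more than $3\gamma$ above its starting value.

It remains to make $h$ avoid $\Sigma$. Using a cutoff function with compact support in $O$, replace $h$ near the compact set $h^{-1}(C)$ by $\tilde h+v$, where $\tilde h$ is a close smooth approximation and $v$ is a small vector. The vectors $v$ for which $\tilde h+v$ meets $\Sigma$ lie in smooth images of manifolds of dimension at most $j+s-k<s$, so they form a null set. Outside $h^{-1}(C)$ the map $h$ stays a positive distance from $\Sigma$. Thus an arbitrarily small perturbation avoids $\Sigma$, and we may assume that the straight-line homotopy to it changes $\Phi$ by less than $\gamma$. Now apply the deformation above on $O$, leaving $h$ unchanged elsewhere. The whole homotopy stays in $U$.
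\end{proof}

\subsection*{The curvature estimate}

Let $K$ be a simplicial complex on $[N]$, that is, a family of subsets that contains $\emptyset$ and is closed under taking subsets. For $z\in[0,1]^N$, let $P_K(z)$ be the probability that $S\notin K$, where $S$ omits each $i$ independently with probability $z_i$. This polynomial is affine and nonincreasing in each variable. For $0\le z<1$ put
\[
g(z,s)=-s\ln(1-z^{1/s})\quad(0<s\le1),\qquad g(z,0)=0 .
\]
Fix $\varepsilon>0$, and define for $\pi\in[0,1]^N$
\begin{equation}\label{eq:Phi}
\Phi_K(\pi)=\inf_{z\in[0,1)^N}\Bigl[\ln\bigl(P_K(z)+\varepsilon\bigr)+\sum_i g(z_i,\pi_i)\Bigr].
\end{equation}

\begin{lemma}\label{basic}
The function $\Phi_K$ is continuous. If $K\subseteq K'$, then $\Phi_{K'}\le\Phi_K$. If $\Phi_K(\pi)<0$, then $\{i:\pi_i=1\}\in K$.
\end{lemma}

\begin{proof}
Since $0\le g(z,s)\le-s\ln(1-z)$, the function $g$ is continuous on $[0,1)\times[0,1]$. So the infimum over $[0,1-\delta]^N$ is continuous in $\pi$. Replacing each $z_i$ by $\min(z_i,1-\delta)$ does not increase the sum in \eqref{eq:Phi}, and it changes the logarithm by at most $N\delta/\varepsilon$. Thus $\Phi_K$ is a uniform limit of continuous functions.

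The second claim follows from $P_{K'}\le P_K$. For the third, suppose that $J=\{i:\pi_i=1\}\notin K$. Then $P_K(z)\ge\prod_{i\in J}(1-z_i)$, so the bracket in \eqref{eq:Phi} is nonnegative for all $z$.
\end{proof}

Fix a real number $\rho$ with $d+1<\rho\le N$, and let
\[
H=\Bigl\{\pi\in[0,1]^N:\sum_i\pi_i=\rho\Bigr\},\qquad
Y=\{\pi\in H:\pi_i=1\text{ for some }i\}.
\]

\begin{lemma}\label{saddle}
The function $\Phi_K$ is a $(d+1)$-saddle on every face of $H$ not contained in $Y$.
\end{lemma}

\begin{proof}
On the relative interior of such a face, some coordinates vanish and the rest lie in $(0,1)$. If $\pi_i=0$, the infimum over $z_i$ is approached as $z_i\to1$, which amounts to deleting $i$ from the ground set. We may therefore assume that no coordinate vanishes. Let $C\subset H\cap(0,1)^N$ be compact.

Substituting $z_i=a_i^{\pi_i}$ gives $\Phi_K(\pi)=\inf_{a\in[0,1)^N}\Psi(\pi,a)$, where
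\[
\Psi(\pi,a)=\ln\bigl(P_K(a_1^{\pi_1},\dots,a_N^{\pi_N})+\varepsilon\bigr)-\sum_i\pi_i\ln(1-a_i).
\]
The first term is bounded. So there is $\delta\in(0,1)$ such that $\Psi(\pi,a)>\Psi(\pi,0)$ whenever $\pi\in C$ and some $a_i\ge1-\delta$. For $\pi\in C$, the infimum is therefore attained in $A=[0,1-\delta]^N$. The function $\Psi$ and all its $\pi$-derivatives are continuous on $(0,\infty)^N\times A$, because $a^s(\ln a)^l\to0$ as $a\to0$, locally uniformly in $s>0$.

\medskip
\noindent\emph{Step 1. If $a$ minimizes $\Psi(\pi,\cdot)$, then $M=\nabla_\pi^2\Psi(\pi,a)$ satisfies}
\begin{equation}\label{eq:cone}
M\succeq\diag(M_{ii}/\pi_i).
\end{equation}
If $a_i=0$, then $\Psi(\cdot,a)$ does not depend on $\pi_i$, so row and column $i$ vanish on both sides. Hold these coordinates at zero, and write the others as $a_i=e^{-u_i}$ with $0<u_i<\infty$. In these remaining coordinates,
\[
\Psi=F\bigl((\pi_iu_i)_i\bigr)-\sum_i\pi_i\ell(u_i),\qquad
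F(w)=\ln\bigl(P_K(e^{-w})+\varepsilon\bigr),\quad \ell(u)=\ln(1-e^{-u}).
\]
As a function of any single variable, each of $F$ and $\ell$ has the form $y(w)=\ln(\alpha+\beta e^{-w})$. Hence both satisfy
\[
y''=-y'-(y')^2 .
\]
Write $F_i$ and $F_{ij}$ for partial derivatives. The first-order condition in $u_i$ is $F_i=\ell'(u_i)$. The common differential equation then forces $F_{ii}=\ell''(u_i)$. So the second-order condition in $u$ reads
\[
(\pi_i\pi_jF_{ij})_{i,j}\succeq\diag(\pi_iF_{ii}).
\]
Multiply row and column $i$ by $u_i/\pi_i$. Since $M_{ij}=u_iu_jF_{ij}$, this gives \eqref{eq:cone}.

\medskip
\noindent\emph{Step 2. If a symmetric matrix $M$ satisfies \eqref{eq:cone} for some $\pi\in C$, and $\eta>0$, then $M'=M-\eta I$ has at least $d+2$ negative eigenvalues.}

Since $0<\pi_i<1$, the diagonal of \eqref{eq:cone} gives $M_{ii}\le0$, and $M'$ also satisfies \eqref{eq:cone}. Put $c_i=-M'_{ii}/\pi_i>0$. The matrix with entries $-M'_{ij}/\sqrt{c_ic_j}$ has all eigenvalues at most $1$, by \eqref{eq:cone}. Its trace is $\sum_i\pi_i=\rho>d+1$. So it has at least $d+2$ positive eigenvalues, and the claim follows from the law of inertia.

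\medskip
\noindent\emph{Step 3. Smoothing.} For $\beta>0$ let
\[
\phi_\beta(\pi)=-\frac1\beta\ln\int_Ae^{-\beta\Psi(\pi,a)}\,da,
\]
and let $\nu_{\beta,\pi}$ be the probability measure on $A$ with density $e^{-\beta(\Psi(\pi,a)-\phi_\beta(\pi))}$. The function $\phi_\beta$ is smooth. By uniform continuity of $\Psi$ on $C\times A$, it converges to $\Phi_K$ uniformly on $C$ as $\beta\to\infty$. Differentiating twice gives
\begin{equation}\label{eq:soft}
\nabla^2\phi_\beta=\E_{\nu_{\beta,\pi}}\nabla_\pi^2\Psi-\beta\operatorname{Cov}_{\nu_{\beta,\pi}}(\nabla_\pi\Psi)
\preceq\E_{\nu_{\beta,\pi}}\nabla_\pi^2\Psi .
\end{equation}

Fix $\eta>0$. We claim that for all large $\beta$, the matrix $\nabla^2\phi_\beta-\eta I$ has at least $d+2$ negative eigenvalues throughout $C$. Otherwise there are counterexamples $(\beta_n,\pi^n)$ with $\beta_n\to\infty$. Pass to a subsequence along which $\pi^n\to\pi\in C$ and $\nu_{\beta_n,\pi^n}\to\nu$ weakly. For each $\gamma>0$, the densities tend to zero uniformly on $\{a:\Psi(\pi,a)>\Phi_K(\pi)+\gamma\}$. So $\nu$ is supported on the minimizers of $\Psi(\pi,\cdot)$.

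The right side of \eqref{eq:soft} converges to $M=\E_\nu\nabla^2_\pi\Psi(\pi,\cdot)$. Condition \eqref{eq:cone} is preserved by averaging, so $M$ satisfies it by Step 1. By Step 2, $M-\eta I$ is negative definite on a subspace of dimension $d+2$. By \eqref{eq:soft}, so is $\nabla^2\phi_{\beta_n}(\pi^n)-\eta I$ for large $n$. This contradiction proves the claim.

Take $\phi=\phi_\beta-\frac\eta2|\pi|^2$, with $\eta$ small and then $\beta$ large. It approximates $\Phi_K$ on $C$ as closely as we wish. Restricting it to the hyperplane $\sum_i\pi_i=\rho$ leaves at least $d+1$ negative eigenvalues.
\end{proof}

\subsection*{The random subset inequality}

\begin{proof}[Proof of Theorem~\ref{main}]
For $p\in\R^d$ let $K_p=\{S\subseteq[N]:p\notin f(\Delta_S)\}$. The left side of \eqref{eq:main} is $P_{K_p}(1-q)$. Only finitely many complexes $K_p$ occur.

If $N=d+1$, then all weights equal $1$, and any $p\in f(\Delta)$ works. Let $N>d+1$. It suffices to prove the theorem for weights $\pi^0\in(0,1]^N$ with sum $\rho>d+1$. Indeed, we can apply that case to the weights $(1-s)\pi_i+s$, and let $s\to0$ along a sequence for which $K_p$ is constant.

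Suppose that no $p$ works for $\pi^0$. Then for each $p$ some $q$ violates \eqref{eq:main}. All its coordinates are positive, since otherwise the right side is zero. As there are finitely many complexes, we can fix $\varepsilon>0$ in \eqref{eq:Phi} so that
\[
\Phi_{K_p}(\pi^0)<0\qquad\text{for all }p\in\R^d .
\]

The sets $f(\Delta_S)$ are closed. So each $p$ has an open neighborhood $V_p$ such that $K_p\subseteq K_{p'}$ for all $p'\in V_p$. Let $B$ be a $d$-simplex containing $f(\Delta)$. Triangulate it so finely that the closed star of each vertex $v$ lies in some $V_{p(v)}$. For a simplex $\tau$ of the triangulation, put
\[
K_\tau=\bigcup_{v\text{ a vertex of }\tau}K_{p(v)},\qquad U_\tau=\{\pi\in H:\Phi_{K_\tau}(\pi)<0\}.
\]
Then $K_\tau\subseteq K_p$ for all $p\in\tau$. By Lemma~\ref{basic}, we have $\pi^0\in U_{\tau'}\subseteq U_\tau$ whenever $\tau'$ is a nonempty face of $\tau$.

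Let $o*B$ be the cone over $B$ with apex $o$. We construct a continuous map $h:o*B\to H$ such that
\[
h(o)=\pi^0,\qquad h(o*\tau)\subseteq U_\tau,\qquad h(\tau)\subseteq Y\quad\text{for all }\tau,
\]
by induction on $j=\dim\tau\le d$. At the step for $\tau$, the map is already defined on the $j$-ball $o*\partial\tau$, which is just $o$ if $j=0$. It sends this ball into $U_\tau$ and its boundary into $U_\tau\cap Y$. Lemmas~\ref{deform} and~\ref{saddle} give a homotopy in $U_\tau$, relative to the boundary, to a map into $U_\tau\cap Y$. The boundary of the $(j+1)$-ball $o*\tau$ consists of the two $j$-balls $o*\partial\tau$ and $\tau$. So this homotopy is the required extension to $o*\tau$.

For $p\in B$, the set $J(p)=\{i:h_i(p)=1\}$ is nonempty, and it belongs to $K_p$ by Lemma~\ref{basic}. We claim that for some $\delta>0$,
\[
\{i:h_i(p)>1-\delta\}\in K_p\qquad\text{for all }p\in B .
\]
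Otherwise compactness gives a set $S$ and points $p_n\to p$ with $p_n\in f(\Delta_S)$ and $h_i(p_n)\to1$ for all $i\in S$. Then $S\subseteq J(p)$ and $p\in f(\Delta_S)$, which contradicts $J(p)\in K_p$.

Let $\mu(p)\in\Delta$ have barycentric coordinates proportional to $\max(0,h_i(p)-1+\delta)$. The map $\mu$ is continuous, and the support of $\mu(p)$ belongs to $K_p$. So $f\circ\mu:B\to B$ has no fixed point. This contradicts Brouwer's theorem.
\end{proof}

\subsection*{Sharpness and the Tverberg theorems}

From now on we write $r=d+1$. The extremal example is the construction of Bukh, Matou\v sek and Nivasch \cite{BMN}. We include a proof of the property we need.

\begin{lemma}\label{diagonal}
For every $n$ there is a set $Z\subset\R^d$ of $n$ points with the following property. Each $p\in\R^d$ determines a partition $Z=E\cup Z_0\cup\dots\cup Z_d$, with $|E|\le2d$, such that every subset of $Z\setminus E$ whose convex hull contains $p$ meets all of $Z_0,\dots,Z_d$.
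\end{lemma}

\begin{proof}
Let $L_0=1$, choose $L_k>rL_{k-1}^n$ for $1\le k\le d$, and let $Z=\{(L_1^i,\dots,L_d^i):i\in[n]\}$. We may assume $p\in\conv Z$, so that all $p_k\ge1$. Put $\xi_0(x)=1$ and $\xi_k(x)=x_k/p_k$. Let $E$ consist of the points with $1/L_k<\xi_k<L_k$ for some $k\ge1$. There are at most two such points for each $k$. Assign every other point to $Z_k$, where $k$ is the largest index with $\xi_k\ge1$.

The affine function $r\xi_k-\sum_{l>k}\xi_l$ equals $k+1$ at $p$. On $Z_j$ with $j<k$ it is at most $r/L_k<1$. On $Z_j$ with $j>k$ it is at most $rL_k^n-L_j<0$. So $p\notin\conv(Z\setminus(E\cup Z_k))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{coupon}]
First let $D$ be uniform on a list of $N\ge r$ points, with repetitions allowed. A Poisson sample contains the entries of the list independently, each with probability $q_i=1-e^{-\lambda/N}$. Theorem~\ref{main} with $\pi_i=r/N$ gives part 1.

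A general $D$ is a weak limit of such distributions $D_k$, with associated points $p_k$. By tightness, some ball contains a whole Poisson sample of mean $1$ from $D_k$ with probability greater than $1-\theta_d(1)$, for every $k$. This ball contains every $p_k$, so we may assume $p_k\to p$. Fix $\lambda$. By Skorokhod's theorem, we can couple Poisson samples $X^k$ from $D_k$ and $X$ from $D$ so that they have the same size and their points converge almost surely. With probability at least $\theta_d(\lambda)$, we have $p_k\in\conv X^k$ for infinitely many $k$. In that event $p\in\conv X$. This proves part 1.

Let $Q_n$ be the probability that the hull of $n$ independent points misses $p$. Part 1 says that
\begin{equation}\label{eq:Q}
\sum_{n\ge0}e^{-\lambda}\frac{\lambda^n}{n!}Q_n\le1-\theta_d(\lambda)\le re^{-\lambda/r}.
\end{equation}
The expected number of draws is $\sum_nQ_n$. Integrating the first inequality over $\lambda$ bounds it by
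\[
\int_0^\infty(1-\theta_d(\lambda))\,d\lambda=r\int_0^1\frac{1-s^r}{1-s}\,ds=r\sum_{k=1}^r\frac1k .
\]

For sharpness, let $D$ be uniform on the set $Z$ of Lemma~\ref{diagonal}. For every $p$,
\begin{equation}\label{eq:upper}
\pr(p\in\conv X)\le\frac{2d\lambda}{n}+\prod_{k=0}^d\bigl(1-e^{-\lambda|Z_k|/n}\bigr)
\le\frac{2d\lambda}{n}+\theta_d(\lambda),
\end{equation}
because $\ln(1-e^{-u})$ is increasing and concave. Letting $n\to\infty$ shows that part 1 is optimal. Moreover, for every $p$ the expected number of draws is at least $\int_0^\infty\max(0,1-\theta_d(\lambda)-2d\lambda/n)\,d\lambda$. By monotone convergence, this tends to the bound in part 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{poisson}]
The classes are independent, so $p$ is a Tverberg point with probability $\pr(p\in\conv X)^m$. The identity now follows from Theorem~\ref{coupon} and \eqref{eq:upper}.

For the last claim, take $D$ as in \eqref{eq:upper}, with $n$ so large that $\theta_d(\lambda)+2d\lambda/n<\theta$. The event that $p$ is a Tverberg point depends on $p$ only through the family of subsets of $Z$ whose hulls contain $p$. There are at most $2^{2^n}$ such families. So the partition is Tverberg with probability at most $2^{2^n}(\theta_d(\lambda)+2d\lambda/n)^m$, which is below $\theta^m$ for large $m$.
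\end{proof}

\begin{proof}[Proof of Theorem~\ref{equi}]
Keep only the $n$th term in \eqref{eq:Q}, and take $\lambda=nr/d$. Since $n!\le e\sqrt n\,(n/e)^n$,
\[
Q_n\le r\,e^{\lambda d/r}\,n!\,\lambda^{-n}\le er\sqrt n\,(d/r)^n .
\]
A union bound over the colors gives the lower bound.

For the upper bound, let $D$ be uniform on the vertices of a $d$-simplex. The hull of each class is a face of the simplex. So the partition is Tverberg only if some vertex occurs in every class. For a given vertex this has probability $(1-a)^m$.

Finally, let $n^*=\ln m/\ln(1+1/d)\le r\ln m$, fix $\delta\in(0,1)$, and suppose $d=m^{o(1)}$. At $n=\lceil(1+\delta)n^*\rceil$ the failure probability is at most $m^{-\delta+o(1)}$ for every $D$, and it cannot increase with $n$. For $n\le(1-\delta)n^*$, the example is Tverberg with probability at most $r\exp(-m^\delta)$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tolerance}]
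If $\lambda<1$, only $t=0$ can occur, and the stated bound is negative. So assume $\lambda\ge1$. Discard the points with $\omega_i=0$, and let $p$ be given by Theorem~\ref{main} with $\pi_i=\omega_i/\lambda$.

Fix a color and put $s=t/\lambda$. Thin its class by deleting each point independently with probability $s$. The thinned class contains the points independently, with probabilities $q_i\ge(1-s)\omega_i$. Thus $(1-q_i)^{1/\pi_i}\le e^{-(1-s)\lambda}$. By \eqref{eq:main}, the hull of the thinned class misses $p$ with probability at most $re^{-(1-s)\lambda}$.

Let $\mathcal B$ be the event that deleting some set of at most $t$ points from the original class leaves $p$ outside its hull. Given any labeling in $\mathcal B$, the thinning deletes such a set with probability at least $s^t$, where $0^0=1$. Therefore
\[
\pr(\mathcal B)\le s^{-t}re^{-(1-s)\lambda}=re^{-\lambda}(e\lambda/t)^t .
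\]
Summing over the $m$ colors completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}]
Part 1 is Theorem~\ref{tolerance} with $t=0$ and $\lambda=N/(rm)\ge\ln(rm/\epsilon)$.

For part 2, put $c=\ln\ln(r/\epsilon)+2>0$. Place at most $k=\lceil N/r\rceil\le m(\ln m-c)+1$ points at each vertex of a $d$-simplex. A coloring is Tverberg only if some vertex receives all the colors. Occupancy numbers are negatively associated \cite{DR}, so for a given vertex this has probability at most
\[
\bigl(1-(1-1/m)^k\bigr)^m\le\exp\bigl(-me^{-k/(m-1)}\bigr).
\]
We have $k/(m-1)\le\ln m-c+(1+\ln m)/(m-1)\le\ln m-c+2$. So the last expression is at most $\exp(-e^{c-2})=\epsilon/r$, and a union bound over the vertices gives $\epsilon$. There are finitely many colorings, and having empty intersection persists under small perturbations. Hence we can move the points into general position without creating new Tverberg partitions.
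\end{proof}

\end{document}
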